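\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\Ltwoe}{\mathbf{L}_{2e}}
\newcommand{\la}{\underline{\alpha}}
\newcommand{\ua}{\overline{\alpha}}

\title{\LARGE \bf
A Short Proof of a Distributed Synchronisation Criterion for Heterogeneous
Networks With Sector-Bounded Couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This letter gives a short, self-contained proof of the synchronisation
criterion of Su, Carrasco, Esnaola and Su for undirected networks with
sector-bounded couplings and relatively dissipative neighbouring agents. The
proof reduces the problem to one concave scalar quadratic per edge, which only
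has to be positive at the two ends of the sector. This condition follows from
the original one when the output passivity indices are nonpositive, which is
the case treated in the original proof. For positive indices, a two-agent
example shows that the original statement is false as printed, while the
endpoint condition remains sufficient.
\end{abstract}

\section{Introduction}
Whether diffusively coupled systems synchronise can often be decided from
input--output inequalities for the agents, without a detailed model. Passivity
is the classical inequality of this kind \cite{chopra,arcak}. For identical
agents with a shortage of incremental passivity, it was shown in
\cite{scardovi} that the shortage can be offset by the algebraic connectivity
of the network.

For heterogeneous agents, the incremental inequality can be replaced by one
that compares two adjacent agents. This is done in \cite{su2024} for linear
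couplings and in \cite{su2025} for sector-bounded ones. The resulting tests
involve global information about the network. Su, Carrasco, Esnaola and Su
\cite[Theorem~1]{source} recently proposed a test that is checked edge by edge.
Their proof, the only one known to us, first derives a matrix dissipation
inequality for the network. It then combines this with a dissipation inequality
for the couplings, applies a positive definiteness result obtained from
Gershgorin's theorem in \cite{su2026}, and bounds the disturbance terms through
the extreme eigenvalues of two time-varying matrices.

This letter shows that the matrix analysis can be dispensed with. We separate
the edges \emph{before} using any property of the couplings, after which it
remains to expand one scalar quadratic. The graph estimate behind the
separation is taken from \cite{source}, and we reprove it by inspecting sets of
three nodes. Beyond this count, only the Cauchy--Schwarz and Young inequalities
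are used.

One qualification concerns the statement itself. It allows output passivity
indices $\gamma_k$ of either sign, but the proof in \cite{source} assumes
$\gamma_k\le0$, and this does lose generality: the printed statement is false
for positive indices (Section~\ref{sec:case}). We recover everything that the
original argument establishes (Corollary~\ref{cor:source}) from a less
restrictive condition that is valid for both signs (Theorem~\ref{thm:main}).

Our notation follows \cite{source}. The space $\Ltwoe^m$ consists of the signals
$[0,\infty)\to\mathbb{R}^m$ that are square integrable on bounded intervals,
and $\Ltwoe:=\Ltwoe^1$. For such signals,
$\langle x,y\rangle_T:=\int_0^T x^\top y\,dt$ and
$\|x\|_T^2:=\langle x,x\rangle_T$. The vectors $U,V,W,Y,Z$ have entries
$u_i,v_k,w_k,y_i,z_k$.

\section{Preliminaries and Problem Formulation}
\subsection{Graph Theory}
Consider a simple undirected graph with nodes $1,\dots,n$ and edges
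$e_1,\dots,e_p$, where $p\ge1$. Each edge is listed once, with an arbitrary
orientation. If $e_k=(i,j)$, column $k$ of the incidence matrix
$D\in\mathbb{R}^{n\times p}$ has $1$ in row $i$, $-1$ in row $j$ and zeros
elsewhere. Node $i$ has neighbour set $\mathcal{N}_i$, set of incident edges
$\mathcal{E}_i$ and degree $r_i$. For $e_k=(i,j)$, put
\[
\tilde r_k:=|\mathcal{N}_i\cap\mathcal{N}_j|,\qquad
\bar r_k:=r_i+r_j-2\tilde r_k-2.
\]
Thus $\tilde r_k$ third nodes are adjacent to both ends of $e_k$, and
$\bar r_k$ to exactly one. Equivalently, $e_k$ lies in $\tilde r_k$ triangles
and in $\bar r_k$ induced paths on three nodes.

\subsection{Problem Formulation}
Agent $i$ is a causal operator $G_i:\Ltwoe\to\Ltwoe$. The network is
\begin{equation}\label{eq:network}
\begin{aligned}
y_i&=G_iu_i, & Z&=D^\top Y,\\
v_k&=\vartheta_k(z_k+w_k), & U&=-DV,
\end{aligned}
\end{equation}
where $W\in\Ltwoe^p$ is the disturbance on the links. This is the model
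\cite[(1),~(3)]{source}, in which the two ends of an edge receive opposite
coupling signals. All statements concern solutions of \eqref{eq:network} whose
components lie in $\Ltwoe$. The following hypotheses are those of
\cite{source}.

\begin{assumption}\label{as:sector}
Each $\vartheta_k:\mathbb{R}\to\mathbb{R}$ acts pointwise in time, vanishes at
$0$, and satisfies $\la_k\le\vartheta_k(x)/x\le\ua_k$ for $x\ne0$, where
$0<\la_k\le\ua_k<\infty$.
\end{assumption}

\begin{assumption}\label{as:agents}
Each edge $e_k=(i,j)$ has constants $\nu_k\le0$ and
$\gamma_k,\beta_k\in\mathbb{R}$ such that, for all $u,u'\in\Ltwoe$ and $T\ge0$,
\begin{multline}\label{eq:pair}
\langle u-u',G_iu-G_ju'\rangle_T\ge\nu_k\big(\|u\|_T^2+\|u'\|_T^2\big)\\
+\gamma_k\|G_iu-G_ju'\|_T^2+\beta_k.
\end{multline}
\end{assumption}

We say that the network \emph{synchronises} if there are $\rho>0$ and
$\epsilon\ge0$ with
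\begin{equation}\label{eq:aim}
\|D^\top Y\|_T\le\rho\|W\|_T+\epsilon,\quad
\forall W\in\Ltwoe^p,\ \forall T\ge0.
\end{equation}
Let $\tilde\nu_i:=\sum_{e_k\in\mathcal{E}_i}\nu_k$ and
$\bar\beta:=\sum_k\beta_k$. The condition imposed in \cite[Theorem~1]{source}
on every edge $e_k=(i,j)$ is
\begin{equation}\label{eq:source}
\frac{2+\tilde r_k}{\ua_k}-\frac{(1+\la_k^2)\bar r_k}{2\la_k^2}
+\frac{\gamma_k}{\la_k^2}-r_i|\tilde\nu_i|-r_j|\tilde\nu_j|>0.
\end{equation}
With the abbreviations
\begin{gather*}
a_k:=2+\tilde r_k,\qquad c_k:=\gamma_k-\tfrac12\bar r_k,\\
b_k:=\tfrac12\bar r_k+r_i|\tilde\nu_i|+r_j|\tilde\nu_j|,
\end{gather*}
it reads $a_k/\ua_k-b_k+c_k/\la_k^2>0$.

\section{Main Results}
We begin with an inequality for vectors, which involves only the graph.

\begin{lemma}\label{lem:graph}
If $Y\in\mathbb{R}^n$, $V\in\mathbb{R}^p$ and $Z=D^\top Y$, then
\[
(DV)^\top DZ\ge\sum_{k}\Big[(2+\tilde r_k)v_kz_k
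-\frac{\bar r_k}{2}(v_k^2+z_k^2)\Big].
\]
\end{lemma}

\begin{proof}
For $e_k=(i,j)$, set $v_{ij}:=v_k$ and $v_{ji}:=-v_k$. Then
\[
(DV)^\top DZ=\sum_i\sum_{j,l\in\mathcal{N}_i}v_{ij}(y_i-y_l).
\]
The terms with $l=j$ add up to $2\sum_kv_kz_k$. Group the others by the set
$\{i,j,l\}$, which induces a triangle or a path.

A triangle gives two terms for each of its edges $e_k=(i,j)$. If $l$ is the
third node, their sum is
\[
v_k(y_i-y_l)-v_k(y_j-y_l)=v_kz_k.
\]
A path with edges $e_k$ and $e_m$ gives the two terms $\pm v_kz_m$ and
$\pm v_mz_k$, whose sum is at least
\[
-\tfrac12(v_k^2+z_k^2)-\tfrac12(v_m^2+z_m^2).
\]
Since $e_k$ lies in $\tilde r_k$ triangles and $\bar r_k$ such paths, the claim
follows.
\end{proof}

\begin{remark}
The estimate of Lemma~\ref{lem:graph} is the pointwise form of
\cite[(7)]{source}, where it rests on the same cancellation and the same use of
Young's inequality. Grouping by sets of three nodes removes the need for
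exclusive neighbour sets and a separate double-counting identity. The
cancellation also underlies Forman's discrete Bochner formula \cite{forman};
see also \cite{jost}. Indeed, $2+\tilde r_k-\bar r_k$ is the Forman curvature
of $e_k$ when all triangles are filled in.
\end{remark}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:sector} and~\ref{as:agents} hold, and put
$f_k(h):=c_k+a_kh-b_kh^2$. The network \eqref{eq:network} synchronises if, for
every edge,
\begin{equation}\label{eq:endpoint}
\delta_k:=\min\{f_k(\la_k),f_k(\ua_k)\}>0.
\end{equation}
\end{theorem}

\begin{proof}
Apply \eqref{eq:pair} to $(u_i,u_j)$ and sum over the edges. The left-hand
sides add up to $\langle D^\top U,Z\rangle_T=-\langle DV,DZ\rangle_T$, so
\[
\langle DV,DZ\rangle_T+\sum_k\gamma_k\|z_k\|_T^2
-\sum_i|\tilde\nu_i|\,\|u_i\|_T^2\le-\bar\beta.
\]
Using Lemma~\ref{lem:graph} in the first term and the Cauchy--Schwarz bound
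$u_i^2\le r_i\sum_{e_k\in\mathcal{E}_i}v_k^2$ in the third, we get
\begin{equation}\label{eq:split}
\sum_k\int_0^T\big(a_kv_kz_k-b_kv_k^2+c_kz_k^2\big)\,dt\le-\bar\beta.
\end{equation}

Fix an edge and a time, and drop the index $k$. By
Assumption~\ref{as:sector}, $v=h(z+w)$ for some $h\in[\la,\ua]$. Since $b\ge0$,
the function $f$ is concave, so $f(h)\ge\delta$. With $\kappa:=a\ua+2b\ua^2$
and $C:=2\kappa+\kappa^2/\delta$, the integrand in \eqref{eq:split} equals
\begin{multline*}
f(h)z^2+(ah-2bh^2)zw-bh^2w^2\\
\ge\delta z^2-\kappa|zw|-\kappa w^2
\ge\tfrac12\big(\delta z^2-Cw^2\big),
\end{multline*}
where the last step is Young's inequality. Hence
\begin{equation}\label{eq:gain}
\sum_k\delta_k\|z_k\|_T^2\le\sum_kC_k\|w_k\|_T^2+2|\bar\beta|.
\end{equation}
This gives \eqref{eq:aim} with $\rho^2=\max_kC_k/\min_k\delta_k$ and
$\epsilon^2=2|\bar\beta|/\min_k\delta_k$.
\end{proof}

\begin{corollary}\label{cor:source}
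Under Assumptions~\ref{as:sector} and~\ref{as:agents}, the network synchronises
if every edge satisfies \eqref{eq:source} and $\gamma_k\le\bar r_k/2$. In
particular, \cite[Theorem~1]{source} holds when all $\gamma_k\le0$. It holds
for arbitrary indices if $\gamma_k$ is replaced by $\min\{\gamma_k,0\}$ in
\eqref{eq:source}.
\end{corollary}

\begin{proof}
Here $c_k\le0$, so for $h\in[\la_k,\ua_k]$,
\[
\frac{f_k(h)}{h^2}=\frac{a_k}{h}-b_k+\frac{c_k}{h^2}
\ge\frac{a_k}{\ua_k}-b_k+\frac{c_k}{\la_k^2}>0,
\]
and Theorem~\ref{thm:main} applies. The last assertion follows because
\eqref{eq:pair} remains true when $\gamma_k$ is lowered.
\end{proof}

\begin{remark}
The constants $\delta_k$ and $C_k$ in \eqref{eq:gain} use the same local data
as \eqref{eq:source}, so the gain $\rho$ is found without any eigenvalue
computation. The endpoint condition can also admit much wider sectors. With the
constants reported for the five Goodwin oscillators in
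\cite[Section~IV]{source}, we have $f_k(h)=-16.125+5h-0.32h^2$. Since
$f_k(5)=0.875$ and $f_k(11)=0.155$, Theorem~\ref{thm:main} admits all couplings
in the sector $[5,11]$. For $\la_k=5$, condition \eqref{eq:source} requires
$\ua_k<5.19$.
\end{remark}

\section{A Case Study: Two Coupled Agents}\label{sec:case}
The proof in \cite{source} replaces each positive $\gamma_k$ by $0$. This
preserves Assumption~\ref{as:agents} but need not preserve \eqref{eq:source}.
To see that no other argument can close this gap, consider two agents joined by
one edge. Dropping the edge index, we have $\tilde r=\bar r=0$ and
\[
f(h)=\gamma+2h-2|\nu|h^2.
\]

\begin{proposition}\label{prop:two}
Fix $\gamma\ge0$, $\nu\le0$ and $0<\la\le\ua$. Then all networks of two coupled
agents satisfying Assumptions~\ref{as:sector} and~\ref{as:agents} with these
constants synchronise if and only if \eqref{eq:endpoint} holds.
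\end{proposition}

\begin{proof}
Sufficiency is Theorem~\ref{thm:main}. Suppose that \eqref{eq:endpoint} fails.
Since $f(h)/h^2$ is decreasing for $h>0$, we have $f(\ua)\le0$. With
$g:=1/(2\ua)$, this says $2(g+\gamma g^2)\le|\nu|$. Let $G_1=G_2=G$ be the
linear system
\[
\dot y=-y-gu,\qquad y(0)=0.
\]
Its impulse response is $-ge^{-t}$, so $\|Gd\|_T\le g\|d\|_T$ for all
$d\in\Ltwoe$. For $d=u-u'$, it follows that
\begin{align*}
\langle d,Gd\rangle_T-\gamma\|Gd\|_T^2
&\ge-(g+\gamma g^2)\|d\|_T^2\\
&\ge\nu\big(\|u\|_T^2+\|u'\|_T^2\big).
\end{align*}
Thus Assumption~\ref{as:agents} holds with $\beta=0$. Take
\[
\vartheta(x):=x\min\{\ua,\ \la+|x|\}.
\]
This function is odd and globally Lipschitz, so the closed loop is well posed,
and its tightest sector is $[\la,\ua]$. As $u_1-u_2=-2v$, the difference
$z=y_1-y_2$ satisfies
\[
\dot z=-z+\vartheta(z+w)/\ua,\qquad z(0)=0.
\]
For $w\equiv\ua$, the solution is $z(t)=\ua t$. Then
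$\|z\|_T=\ua\sqrt{T^3/3}$ and $\|w\|_T=\ua\sqrt T$, which rules out
\eqref{eq:aim}.
\end{proof}

Now take $\gamma=2$, $\nu=-2$, $\la=1/2$ and $\ua=1$. The left-hand side of
\eqref{eq:source} is $2+8-2-2=6>0$. However, $f(\ua)=0$, so the network just
constructed satisfies all the printed hypotheses of \cite[Theorem~1]{source}
and does not synchronise. More generally, for any $\gamma>0$ and $\la<\ua$,
choosing $\nu$ so that $f(\ua)=0$ gives a counterexample, since the left-hand
side of \eqref{eq:source} is then $\gamma(\la^{-2}-\ua^{-2})>0$. The Goodwin
example of \cite{source} has negative indices and is unaffected.

\section{Conclusion}
For sector-bounded couplings and relatively dissipative neighbours, a count
over sets of three nodes and one scalar quadratic per edge suffice to prove
synchronisation. This yields the criterion of \cite{source} whenever
$\gamma_k\le\bar r_k/2$ on every edge, and in particular for nonpositive
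indices. Without a restriction on the indices that criterion can fail. The
endpoint condition \eqref{eq:endpoint} is sufficient for indices of either
sign, and it is exact for two agents with a nonnegative index.

\end{document}
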